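# A short proof of Skutella's theorem on single source unsplittable min-cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skutella proved that, in a directed graph with non-negative edge costs, any single source flow $f$ can be made unsplittable in polynomial time at no extra cost, with load less than $2f(e)+d_{\max}$ on every edge $e$. Here $d_{\max}$ is the largest demand. More precisely, on every edge in use, all demands but one sum to less than $2f(e)$. We prove this theorem, in the more precise form and for arbitrary positive real demands, by one short induction on the number of commodities. The inductive step divides by the smallest demand, rounds demands down and flow values up, and takes one path from an integral min-cost flow. We use only flow decomposition and the integrality of min-cost flows.

**Key words.** unsplittable flow – min-cost flow – rounding – approximation algorithm

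## 1. Introduction

*Problem, notation, and basic facts.* Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, a source $s$, and edge costs $c(e)\ge 0$. Each commodity $i=1,\dots,k$ has a sink $t_i\ne s$ and a real demand $d_i>0$. Sinks may coincide. A *flow for the demands* $d_1,\dots,d_k$ is a vector $f\in\mathbb{R}^E_{\ge0}$ whose net inflow at each vertex $v\neq s$ is $\sum_{i:\,t_i=v}d_i$. For any $x\in\mathbb{R}^E$ we write $c(x)=\sum_e c(e)x(e)$.

An *unsplittable flow* consists of one $s$-$t_i$-path $P_i$ for each commodity. We denote the incidence vector of $P_i$ by $\chi_i$ and put $c(P_i)=c(\chi_i)$. The unsplittable flow has *cost* $\sum_i d_i\,c(P_i)$, and its *load* on $e$ is $\sum_i d_i\chi_i(e)$. We write $a\mid b$ if $b$ is an integer multiple of $a$.

We take two textbook facts for granted (see [1]).

**Theorem 1.**

*a) A flow for the demands $d_1,\dots,d_k$ is a sum of flows on directed cycles and, for each $i$, flows on $s$-$t_i$-paths of total value $d_i$.*

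*b) A feasible min-cost flow problem with integral demands and capacities has an integral optimal solution, and one can be found in polynomial time.*

*Known results.* The single source unsplittable flow problem goes back to Kleinberg [4]. Dinitz, Garg, and Goemans [3] showed that, if costs are ignored, a flow $f$ can be made unsplittable with loads below $f(e)+d_{\max}$. Kolliopoulos and Stein [5] treated costs by rounding demands up to powers of 2, which may double the cost. Skutella [10, Theorem 3] removed this loss: he obtains cost at most $c(f)$ and loads below $2f(e)+d_{\max}$. This is the theorem on which the approximation results of [10] are built, and the one we prove here.

Skutella's proof has two layers. The first treats demands that divide one another. It rounds the flow to coarser and coarser units and bounds the accumulated error by a telescoping sum. The second reduces arbitrary demands to that case. It makes the flow acyclic, rounds each demand down to the smallest demand times a power of 2, and removes the surplus flow along most expensive paths or by a max-cost flow computation.

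Morell and Skutella [8] later found a short proof of the cost-free bound of [3]. They also adapted the rounding scheme of [5,10] to lower bounds on the loads in acyclic graphs. Goemans conjectured that the bound of [3] can be attained at no extra cost, but Rybin disproved this in 2026 (see [2]). Kumar and Swamy [6] obtain loads at most $f(e)+4d_{\max}$ at cost at most $3c(f)$, and loads at most $f(e)+O(\log k)\,d_{\max}$ at cost at most $c(f)$. None of these statements contains Skutella's theorem, and we know of no earlier proof of it that avoids the two layers.

*Contribution of this paper.* We replace both layers by one step, repeated once per commodity. Two observations make this possible.

First, an integer greater than $\lfloor d\rfloor$ is greater than $d$, and an integer less than $\lceil f\rceil$ is less than $f$. We state the load bound through strict inequalities that have an integer on one side, so it passes through every rounding unchanged. There is then no error to sum, no need for powers of 2, and no special case to treat first.

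Second, the min-cost flow that provides integrality also pays, by its optimality alone, for the demand lost in rounding. There is then no need to make the flow acyclic or to remove expensive flow beforehand.

Several ingredients come from earlier work. Serving small demands first from an integral flow under rounded-up capacities is the scheme of [5,10]. Rounding demands down and keeping the cheap part of the flow is Skutella's idea; his max-cost flow variant leaves a cheapest flow for the rounded demands under the capacities $f$. The perturbation by which we exploit optimality is of the kind used by Swamy, Traub, Vargas Koch, and Zenklusen [11, proof of Theorem 2.2], who simplify a technique of Linhares and Swamy [7]. Our contribution is the single recursion and its induction hypothesis.

*Organization of the paper.* Section 2 contains the algorithm and the whole proof. Section 3 derives the approximation guarantee for congestion, and Section 4 closes with two remarks.

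## 2. The algorithm and its analysis

The algorithm takes the smallest demand as its unit, so that this demand fits on any path of an integral flow.

---

**Algorithm 1**

**Input:** Demands $0<d_1\le\dots\le d_k$ and a flow $f$ for them.

**Output:** An $s$-$t_i$-path $P_i$ for each $i$ (nothing if $k=0$).

1. Divide $f$ and all demands by $d_1$.
2. Compute an integral min-cost flow $g$ for the demands $\lfloor d_1\rfloor,\dots,\lfloor d_k\rfloor$ under the capacities $\lceil f(e)\rceil$.
3. Let $P_1$ be any $s$-$t_1$-path on which $g$ is positive.
4. Obtain $P_2,\dots,P_k$ recursively from the demands $\lfloor d_2\rfloor,\dots,\lfloor d_k\rfloor$ and the flow $g-\chi_1$.

---

Every step can be carried out. Scaling down the path flows in a decomposition of $f$ shows that the problem in Step 2 is feasible, so $g$ exists by Theorem 1 b). The path $P_1$ exists by Theorem 1 a). Since $g$ is integral and $\lfloor d_1\rfloor=1$, the vector $g-\chi_1$ is a flow for the remaining demands, which are again positive and sorted.

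**Theorem 2 (Skutella [10]).** *Given non-negative edge costs and a flow $f$ for arbitrary positive demands, Algorithm 1 returns an unsplittable flow of cost at most $c(f)$. On every edge $e$ that it uses, the demands crossing $e$, apart from a largest one, sum to less than $2f(e)$. In particular, every edge $e$ has load less than $2f(e)+d_{\max}$.*

*Proof.* We show by induction on $k$ that there are integer multiples $w_1,\dots,w_k$ of $d_1$ such that

$$d_i<2w_i\qquad\text{for all } i, \tag{1}$$

$$\sum_{i<j}w_i\chi_i(e)<f(e)\qquad\text{for all } j \text{ and all } e\in P_j, \tag{2}$$

$$\sum_i d_i\,c(P_i)\le c(f). \tag{3}$$

The theorem follows by taking for $j$ the last commodity that uses $e$.

For $k=0$ the claim is just $0\le c(f)$. Let $k\ge1$. The claim is invariant under scaling, so assume $d_1=1$. Put $w_1=1$ and take $w_2,\dots,w_k$ from the induction hypothesis for Step 4. These are multiples of $\lfloor d_2\rfloor$, so all $w_i$ are integers. Adding commodity 1 back into the induction hypothesis gives

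$$\lfloor d_i\rfloor<2w_i,\qquad \sum_{i<j}w_i\chi_i(e)<g(e)\ \text{ for } e\in P_j,\qquad \sum_i\lfloor d_i\rfloor\,c(P_i)\le c(g), \tag{4}$$

where the middle inequality for $j=1$ holds by Step 3. An integer greater than $\lfloor d_i\rfloor$ is greater than $d_i$, and an integer less than $g(e)\le\lceil f(e)\rceil$ is less than $f(e)$. This proves (1) and (2).

For (3), let $z=\sum_i(d_i-\lfloor d_i\rfloor)\chi_i$ and, for $0<\varepsilon<1$, let

$$h=(1-\varepsilon)\,g+\varepsilon\,(f-z).$$

Both $g$ and $f-z$ are at most $\lceil f\rceil$ and have the net inflows required by the demands $\lfloor d_i\rfloor$. Hence the same holds for $h$. By (4), $g$ is positive on every path $P_j$, and thus wherever $z$ is positive. So $h\ge0$ for small $\varepsilon$, and then $h$ is a feasible solution in Step 2. The optimality of $g$ gives $c(g)\le c(h)$, that is, $c(g)\le c(f)-c(z)$. With (4) we conclude that

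$$\sum_i d_i\,c(P_i)=\sum_i\lfloor d_i\rfloor\,c(P_i)+c(z)\le c(g)+c(z)\le c(f).\qquad\square$$

*Running time.* Algorithm 1 performs $k$ min-cost flow computations and $k$ path searches. The demands and flow values passed to the recursive calls are integers, and they do not increase from one call to the next. The algorithm therefore runs in polynomial time. If rounding counts as one arithmetic operation, Orlin's algorithm [9] gives a total of $O(km\log n\,(m+n\log n))$ operations, whatever the size of the numbers.

*Extensions.* The special case from which [10] starts (Theorem 2 and Corollary 1 there) is now a by-product.

**Corollary 1.** *If $d_1\mid d_2\mid\dots\mid d_k$, then Theorem 2 holds with $f(e)$ in place of $2f(e)$.*

*Proof.* In every call the demands are integers after Step 1, so rounding does not change them. The induction thus yields $w_i=d_i$, and (2) is the claim. $\square$

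Several applications in [10] use other roundings of the demands. The same proof allows the numbers $w_i$ to be prescribed.

**Corollary 2.** *Let $f$ be a flow for demands $d_1,\dots,d_k$, not necessarily sorted, and let $w_1\mid w_2\mid\dots\mid w_k$ with $0<w_i\le d_i$. Then paths satisfying (2) and (3) can be found in polynomial time.*

*Proof.* In the first call, divide all data by $w_1$ instead of $d_1$, and use $w_i$ in place of $\lfloor d_i\rfloor$. Corollary 1 applies to the recursive call, so the last two inequalities in (4) hold with this replacement. Now (2) and (3) follow as before, with $z=\sum_i(d_i-w_i)\chi_i$. $\square$

## 3. Minimizing congestion within a budget

Suppose that we are also given capacities $u_e>0$ and a budget $B$. The *congestion* of an unsplittable flow is the least $\alpha\ge1$ such that the load on every edge $e$ is at most $\alpha u_e$. For completeness we include the standard deduction [5,10] of the approximation guarantee.

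**Theorem 3 (Skutella [10]).** *Assume that $d_{\max}\le u_e$ for all $e$ and that some unsplittable flow has cost at most $B$. Then one can find in polynomial time an unsplittable flow of cost at most $B$ whose congestion is at most 3 times the least possible within this budget.*

*Proof.* By linear programming, find the least $\alpha\ge1$ for which there is a flow $f\le\alpha u$ for the given demands with $c(f)\le B$. No unsplittable flow within the budget has congestion below $\alpha$. Applied to $f$, Algorithm 1 stays within the budget and gives loads less than $2\alpha u_e+d_{\max}\le3\alpha u_e$. $\square$

If the demands divide one another, Corollary 1 improves the factor to 2.

## 4. Further remarks

It is essential that $g$ be optimal in Step 2; the inequality $c(g)\le c(f)$ would not suffice. Take two parallel edges of costs 0 and 1, demands $1$ and $3/2$, and $f=(5/4,5/4)$. The integral flow $(1,1)$ meets the rounded demands and is cheaper than $f$. Yet it lets the larger commodity end up on the expensive edge, at cost $3/2>c(f)$.

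Theorem 2 also applies to undirected graphs. One cancels opposite flows on each edge, which does not raise the cost, and orients the edge along the flow that remains.

## References

1. Ahuja, R.K., Magnanti, T.L., Orlin, J.B. (1993): Network Flows: Theory, Algorithms, and Applications. Prentice Hall
2. Bérczi, K., Liu, S., Reis, V., Tarnawski, J. (2026): Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983
3. Dinitz, Y., Garg, N., Goemans, M.X. (1999): On the single-source unsplittable flow problem. Combinatorica **19**, 17–41
4. Kleinberg, J.M. (1996): Single-source unsplittable flow. Proceedings of the 37th IEEE Symposium on Foundations of Computer Science, 68–77
5. Kolliopoulos, S.G., Stein, C. (2002): Approximation algorithms for single-source unsplittable flow. SIAM Journal on Computing **31**, 919–946
6. Kumar, N., Swamy, C. (2026): Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717
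7. Linhares, A., Swamy, C. (2018): Approximating min-cost chain-constrained spanning trees: a reduction from weighted to unweighted problems. Mathematical Programming **172**, 17–34
8. Morell, S., Skutella, M. (2022): Single source unsplittable flows with arc-wise lower and upper bounds. Mathematical Programming **192**, 477–496
9. Orlin, J.B. (1993): A faster strongly polynomial minimum cost flow algorithm. Operations Research **41**, 338–350
10. Skutella, M. (2002): Approximating the single source unsplittable min-cost flow problem. Mathematical Programming **91**, 493–514
11. Swamy, C., Traub, V., Vargas Koch, L., Zenklusen, R. (2025): Unsplittable cost flows from unweighted error-bounded variants. arXiv:2510.21287
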